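# Events in Linearized Noisy Oscillators: An Elementary Proof of the Diffusion Formula and of Planar "Unruliness"

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy oscillator that produces output only when it crosses part of a Poincaré section can be far more irregular than phase reduction predicts. For the stationary, linearized Poincaré map, Karamchandani (2024) obtained a formula for the long-time variance of the number of such events. For planar oscillators whose event set is a bounded interval meeting the limit cycle, that work deduced that the variance is "unruly" in an open region of parameter space: it rises strongly with the noise and then falls. We give a short, self-contained proof of both results for the same model. The formula follows from a telescoping sum and one Gaussian regression. The correlation bound behind unruliness follows from the overlap of arcs on a circle. We also prove the passage from cycle number to elapsed time, which was previously assumed for this model. Finally, we show that every nondegenerate linearized planar oscillator is unruly once the event interval is narrow enough.

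## 1 Introduction

### 1.1 Background: Phase Reduction, Events, and Unruly Diffusion

Phase reduction describes a weakly perturbed limit cycle by one variable, whose diffusion coefficient is proportional to the noise strength $D$. This can be a poor guide when only some cycles produce output. In a neural mixed-mode oscillator, Karamchandani, Graham and Riecke (2018) found an effective diffusion coefficient that is much larger than predicted and is not monotonic in $D$.

Karamchandani (2024), cited below as K24, explained such behavior by modeling events as crossings of a subset $E$ of a Poincaré section. That work linearizes the noisy return map, following Hitczenko and Medvedev (2013), in the phase-isostable coordinates of Wilson and Moehlis (2016). Its main result has two parts. One is a formula, in any dimension, for the temporal variance growth rate (TVGR) of the event count, which is twice the effective diffusion coefficient. The other is a set of bounds and parameter conditions under which the TVGR of a planar oscillator is unruly.

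### 1.2 Going Beyond the Markov Renewal Calculation: Telescoping and Rotation

The only earlier derivation we know is that of K24. It has three main steps, and we replace each of them.

First, K24 converts a variance per unit time into a variance per crossing. This is derived for finite state spaces from renewal-reward theory (Smith, 1955), and is then assumed for the Gaussian model. We prove it for that model by rounding the number of crossings to a grid. Replacing a random index by a deterministic one is the idea of Anscombe (1952); see Janson (2023) for moment convergence in the regenerative setting.

Second, K24 averages the response curves, conditions each return time on its two endpoints, and sums several matrix covariance series. The orientation of the section cancels at the end. We add up the return times first, so that the orientation survives only in a boundary term, and one regression finishes the calculation. Discarding such a term is a familiar device (Gordin, 1969). Schwalger and Lindner (2013) used a related linear map to compute interval statistics when every cycle is an event.

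Third, K24 bounds the correlation between events by comparing the Gaussian masses of a square and a rhombus in polar coordinates. This involves six critical radii in five possible orders. We keep polar coordinates, but treat the correlation as a rotation of one fixed set, as in the usual proof of the formula of Sheppard (1899) and in Kane (2011) and Kindler, Kirshner and O'Donnell (2018). The joint probability is then visibly convex in the angle, and the bound is its chord.

The correlation inequality itself is classical. The form in K24 also follows from the Hermite expansion of the bivariate normal law (Gebelein, 1941). The sharper arcsine form below is a known consequence of the theorem of Borell (1985); see Drach et al. (2026, Section IV). Our argument uses neither result, nor any lemma of K24.

### 1.3 Organization of the Paper

Section 2 defines the model. Section 3 proves the TVGR formula, and Section 4 proves the results on planar oscillators. Section 5 discusses their scope. The two lemmas used along the way are proved in Supplementary Information (SI) Sections S1 and S2.

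## 2 Events and the Temporal Variance Growth Rate

### 2.1 The Linearized Poincaré Map

Consider a stable limit cycle of period $1$ in $d+1$ dimensions, driven by the noise $\sigma G\,dW$, where $\sigma^2=2D>0$. Let $Z$ be its phase response curve and $Y$ the matrix of its isostable response curves. Let $\Lambda$ be the diagonal matrix of nontrivial Floquet multipliers, with entries in $[0,1)$. In phase-isostable coordinates $(\phi,x)$ the section is $\phi=m_S^Tx$ modulo $1$.

To first order, the position $x_k\in\mathbb R^d$ and the time $T_k$ of the $k$th crossing obey

$$
x_k=\Lambda x_{k-1}+\sigma\eta_k,\qquad
T_k-T_{k-1}=1+m_S^T(x_k-x_{k-1})-\sigma\xi_k,\qquad T_0=0. \tag{1}
$$

The pairs $(\xi_k,\eta_k)$ are independent copies of the centered Gaussian pair

$$
\xi=\int_0^1 Z(s)^TG(s)\,dW_s,\qquad
\eta=\int_0^1\Lambda^{1-s}Y(s)^TG(s)\,dW_s .
$$

This is the map of K24 (Section 5.2 and SI Section S3.1), and we take (1) as the definition of the model. The proofs apply to any centered, jointly Gaussian pair $(\xi,\eta)$. Put $\Gamma=\operatorname{var}\eta$ and $g=\mathbb E[\eta\xi]$, and define

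$$
\Gamma_{ss}=\sum_{j\ge0}\Lambda^j\Gamma\Lambda^j,\qquad
b=2\Gamma_{ss}^{-1}(I-\Lambda)^{-1}g,\qquad
c=2\operatorname{var}\xi . \tag{2}
$$

As in K24, $\Gamma_{ss}$ is invertible and the process is stationary: $x_0\sim\mathcal N(0,\sigma^2\Gamma_{ss})$, independently of the noise.

### 2.2 The Event Count

Let $E\subset\mathbb R^d$ be a Borel set of positive measure, and write

$$
p=\mathbb P(x_0\in E),\qquad
p_m=\mathbb P(x_0\in E,\ x_m\in E),\qquad
x_E=\mathbb E[x_0\mid x_0\in E].
$$

K24 denotes $p$ and $p_m$ by $\mathcal E$ and $\mathcal E_m$.

The number of events among the first $n$ crossings is $C_n=\sum_{k=1}^n1_E(x_k)$. The number of events by time $t$ is $N_t=C_K$, where $K=K(t)$ satisfies

$$
T_K\le t<T_{K+1}. \tag{3}
$$

Such an index exists because $T_k/k\to1$ almost surely. Gaussian return times can be negative, so it need not be unique. Any measurable choice may be used.

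The TVGR is $\mathcal V=\lim_{t\to\infty}t^{-1}\operatorname{var}N_t$. Phase reduction predicts the value $cD$.

## 3 Temporal Variance Growth Rate for Limit Cycle Oscillators

**Theorem 1.** *For the stationary linearized model of Section 2, in any dimension, the TVGR exists and equals*

$$
\mathcal V=
\underbrace{p(1-p)+2\sum_{m\ge1}(p_m-p^2)}_{M}
+\underbrace{b^Tx_E\,p^2}_{Q}
+\underbrace{cD\,p^2}_{H}. \tag{4}
$$

*The series converges absolutely.*

Following K24, we call $M$, $Q$ and $H$ the Markov-only, mixed and temporal components. We first obtain (4) as a variance per crossing and then pass to elapsed time.

### 3.1 The Variance per Crossing

Let $B_n=\sigma(\xi_1+\dots+\xi_n)$. The return times in (1) telescope:

$$
T_n=n-B_n+m_S^T(x_n-x_0). \tag{5}
$$

The centered variable $A_n=C_n-pT_n$ is therefore

$$
A_n=(C_n-pn)+pB_n-p\,m_S^T(x_n-x_0).
$$

The last term has bounded variance, so it does not affect $\lim n^{-1}\operatorname{var}A_n$. The other two terms give the three components.

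*Markov-only component.* For a small matrix $P$, let $f(P)$ be the mass of $E\times E$ under the centered Gaussian law with covariance

$$
\sigma^2\begin{pmatrix}\Gamma_{ss}&P\Gamma_{ss}\\ \Gamma_{ss}P^T&\Gamma_{ss}\end{pmatrix}.
$$

This covariance is positive definite near $P=0$, so $f$ is smooth there, by differentiation under the integral. Hence $p_m-p^2=f(\Lambda^m)-f(0)=O(\|\Lambda\|^m)$ for large $m$. By stationarity,

$$
\frac1n\operatorname{var}C_n=p(1-p)+2\sum_{m=1}^{n-1}\Big(1-\frac mn\Big)(p_m-p^2)\longrightarrow M .
$$

*Mixed component.* For $1\le k\le n$, iterating (1) gives $\mathbb E[x_kB_n]=\sigma^2\sum_{j=0}^{k-1}\Lambda^jg$. Gaussian regression yields

$$
\mathbb E[B_n\mid x_k]=x_k^T\,\Gamma_{ss}^{-1}\sum_{j=0}^{k-1}\Lambda^jg,
\qquad\text{so}\qquad
\operatorname{cov}\big(1_E(x_k),B_n\big)=p\,x_E^T\,\Gamma_{ss}^{-1}\sum_{j=0}^{k-1}\Lambda^jg .
$$

The last expression does not depend on $n$ and tends to $\frac12p\,b^Tx_E$ as $k\to\infty$. Averaging over $k\le n$ gives $2n^{-1}\operatorname{cov}(C_n,pB_n)\to Q$.

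*Temporal component.* By independence, $n^{-1}\operatorname{var}(pB_n)=cDp^2=H$.

Adding the three contributions,

$$
n^{-1}\operatorname{var}A_n\longrightarrow M+Q+H. \tag{6}
$$

### 3.2 From Crossings to Elapsed Time

The following estimate is proved in SI Section S1.

**Lemma 1.** *In the model of Section 2, $\ \mathbb E\big[(N_t-pt-A_{\lfloor t\rfloor})^2\big]=o(t)$ as $t\to\infty$.*

The standard deviations of $N_t$ and $A_{\lfloor t\rfloor}$ thus differ by $o(\sqrt t)$. Together with (6), this proves Theorem 1. ∎

## 4 Main Results: Planar Oscillators

Throughout this section $d=1$, the oscillator is nondegenerate in the sense that $\Gamma_{ss}>0$ and $c>0$, and

$$
E=\big(w(\delta-\tfrac12),\,w(\delta+\tfrac12)\big),\qquad w>0,\quad 0\le\delta<\tfrac12 .
$$

The reflection $x\mapsto-x$ changes the signs of $\delta$ and $b$, so this covers every bounded open interval containing $0$. Set

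$$
L=\frac{1+\Lambda}{1-\Lambda},\qquad
c_{\rm crit}=\frac{\pi\Gamma_{ss}}{w^2},\qquad
\mathcal V_\infty=\frac{c}{4c_{\rm crit}} .
$$

The covariance matrix of $(\xi,\eta)$ is positive semidefinite exactly when $g^2\le c\Gamma/2$. Since $\Gamma=(1-\Lambda^2)\Gamma_{ss}$, the admissible parameters are those with $c\ge\Gamma_{ss}b^2/(2L)$.

### 4.1 The Criteria for Unruliness

We will see that $H$ increases to $\mathcal V_\infty$ as $D\to\infty$. K24 (Section 6.1) calls the TVGR unruly if the other two components together rise above this level:

$$
\sup_D\,(M+Q)>\mathcal V_\infty. \tag{U}
$$

For asymmetric intervals, the phase diagram of K24 (Section 6.4) is drawn using two termwise criteria:

$$
\sup_D Q>\mathcal V_\infty, \tag{I}
$$

$$
\sup_D M>\mathcal V_\infty\quad\text{and}\quad c>-b\,\sup_D\frac{x_E}{D}. \tag{II}
$$

We treat all three. The coordinates and slopes in that diagram are

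$$
b_\Lambda=\frac{wb}{L},\qquad c_\Lambda=\frac{w^2c}{L\Gamma_{ss}},\qquad
\kappa_{\rm unruly}=4\pi\sup_D\hat x_E\hat p^{\,2},\qquad
\kappa_{\rm unclear}=-\sup_D\frac{\hat x_E}{D}.
$$

A hat denotes the value for $w=\Gamma_{ss}=1$, so the slopes depend only on $\delta$.

### 4.2 The General Case

We need one inequality, which is proved in SI Section S2.

**Lemma 2.** *Let $X,X'$ be centered and jointly Gaussian, with equal positive variances and correlation $\rho\in[0,1)$. Let $E$ be a bounded open interval containing $0$, and let $p=\mathbb P(X\in E)$. Then*

$$
0\le \mathbb P(X\in E,\,X'\in E)-p^2\le\frac{2\arcsin\rho}{\pi}\,p(1-p)\le\rho\,p(1-p).
$$

*The first and last inequalities are strict if $\rho>0$.*

Write $b^{\pm}=\max(\pm b,0)$.

**Theorem 2.** *For the planar linearized model of this section, the following hold.*

**(a) Bounds.** *We have $p(1-p)\le M\le L\,p(1-p)$, with strict inequalities if $\Lambda>0$.*

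**(b) Weak and strong noise.** *As $D\to0$, $\mathcal V=cD+O(e^{-a/D})$ for some $a>0$. The component $H$ is increasing in $D$, and both $H$ and $\mathcal V$ tend to $\mathcal V_\infty$ as $D\to\infty$.*

**(c) Unruliness.** *Criterion (U) holds if $c/c_{\rm crit}<1-w\delta b^-$. It fails if $c/c_{\rm crit}\ge L+4w\delta b^+$. In particular, (U) holds on the nonempty open set of admissible parameters*

$$
b>0,\qquad \frac{\Gamma_{ss}b^2}{2L}<c<c_{\rm crit}.
$$

**(d) Phase diagram.** *Criterion (I) is equivalent to $c_\Lambda<\kappa_{\rm unruly}b_\Lambda$. The first condition in (II) holds if $c_\Lambda<\pi/L$ and fails if $c_\Lambda\ge\pi$. The second is equivalent to $c_\Lambda>\kappa_{\rm unclear}b_\Lambda$.*

**(e) Rise and fall.** *Under any one of (U), (I) and (II), $\mathcal V$ attains a maximum greater than $\mathcal V_\infty$ at some $D\in(0,\infty)$.*

*Proof.* (a) The correlation of $x_0$ and $x_m$ is $\Lambda^m$. Lemma 2 gives $0\le p_m-p^2\le\Lambda^mp(1-p)$, strictly if $\Lambda>0$. Summing over $m$ proves (a). It also shows that the series in (4) converges uniformly in $D$, so $\mathcal V$ is continuous in $D$.

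(b) The Gaussian density of $x_0$ gives

$$
p\,\sqrt{4\pi\Gamma_{ss}D}=\int_Ee^{-x^2/(4\Gamma_{ss}D)}\,dx .
$$

The right side increases to $w$ as $D\to\infty$. Hence $p\to0$, and $H$ increases to $cw^2/(4\pi\Gamma_{ss})=\mathcal V_\infty$.

Write $E=(-l,r)$, where $0<l\le r<w$. By symmetry of the density,

$$
0\le p\,x_E=\mathbb E[x_0;\ l<x_0<r]\le w\,\mathbb P(x_0<-l)\le w(1-p). \tag{7}
$$

With (a), this gives $|\mathcal V-H|\le(L+w|b|)\,p(1-p)$, which tends to $0$ as $D\to\infty$. The weak-noise statement follows from the same bound and the tail estimate $1-p\le2e^{-l^2/(4\Gamma_{ss}D)}$.

(c) The midpoint of $E$ is $w\delta\ge0$. For $u\ge0$, the density at $w\delta-u$ is at least that at $w\delta+u$. With (7), this shows that $0\le x_E\le w\delta$.

Since $p$ passes continuously from $1$ to $0$, there is a noise strength $D_*$ at which $p=\frac12$. Evaluating at $D_*$ for the lower bound, and using $p(1-p)\le\frac14$ for the upper bound, we get

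$$
\tfrac14(1-w\delta b^-)\le (M+Q)(D_*)\le\sup_D\,(M+Q)\le\tfrac14L+w\delta b^+. \tag{8}
$$

Comparison with $\mathcal V_\infty=c/(4c_{\rm crit})$ proves (c).

(d) In the same way, $\frac14\le\sup_DM\le\frac14L$. Since $\mathcal V_\infty=Lc_\Lambda/(4\pi)$, this proves the claim about the first condition in (II).

Rescaling $x$ by $w$ gives $p(D)=\hat p(\Gamma_{ss}D/w^2)$ and $x_E(D)=w\,\hat x_E(\Gamma_{ss}D/w^2)$. Therefore

$$
\sup_DQ=\frac{wb^+\kappa_{\rm unruly}}{4\pi},\qquad
\sup_D\frac{x_E}{D}=-\frac{\Gamma_{ss}}{w}\,\kappa_{\rm unclear}.
$$

Both are finite, because $x_E$ is bounded and, by (7), exponentially small as $D\to0$. Substituting into (I) and (II) gives the two equivalences.

(e) Criterion (I) implies (U), because $M\ge0$. Criterion (U) implies $\sup_D\mathcal V>\mathcal V_\infty$, because $H\ge0$. Under (II) we have $Q+H=Dp^2(c+bx_E/D)\ge0$, so $\mathcal V\ge M$ and again $\sup_D\mathcal V>\mathcal V_\infty$. By continuity and (b), the supremum is attained. ∎

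Criteria (II) and (U) have to be kept distinct. If $\Lambda=0$, $\delta>0$ and $b<0$, then $\sup_D(M+Q)<\frac14=\sup_DM$. For small $|b|$ and $c$ just below $c_{\rm crit}$, (II) then holds while (U) fails.

### 4.3 Symmetric, Quasi-Renewal and Narrow Intervals

For a symmetric interval, $\delta=0$, part (c) gives unruliness when $c<c_{\rm crit}$ and excludes it when $c\ge Lc_{\rm crit}$. These are the two thresholds of K24.

In the quasi-renewal limit, $\Lambda\to0$ and $w\to0$ with $w^2/\Gamma_{ss}$ fixed and $b$ bounded. Part (a) and the bound $|Q|\le w\delta|b|$ reduce (4) to $p(1-p)+cDp^2$. Both thresholds in (c) then tend to $c_{\rm crit}$.

Part (c) also decides a case that K24 classifies as unclear, namely $w\to0$ with $b<0$ and $\delta>0$. For a fixed oscillator, (U) holds whenever

$$
\frac{c\,w^2}{\pi\Gamma_{ss}}+w\delta b^-<1 .
$$

This is true for all sufficiently small $w$, whatever the sign of $b$. Moreover $cD_*=4H(D_*)<c/c_{\rm crit}$, so for such $w$, (8) gives

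$$
\frac{\mathcal V(D_*)}{cD_*}\ge\frac{\pi\Gamma_{ss}\,(1-w\delta b^-)}{4c\,w^2}.
$$

The amplification over the phase-reduction value thus grows at least like $w^{-2}$.

### 4.4 Example: Hopf Normal Form

Take $\dot r=2\pi\epsilon r(1-r^2)$ with $\epsilon>0$, angular velocity $2\pi$, and isotropic noise $G=I$. The response curves $Z$ and $Y$ are orthogonal, with lengths $1/(2\pi)$ and $1$, and $\Lambda=e^{-4\pi\epsilon}$. By (2), $b=0$, $c=1/(2\pi^2)$ and $\Gamma_{ss}=1/(8\pi\epsilon)$. The linearized oscillator is therefore unruly whenever $w<\pi/(2\sqrt\epsilon)$, in agreement with K24 (Section 6.5).

## 5 Discussion

Up to a negligible error, the fluctuation of the event count is the sum of two terms. The term $C_n-pn$ records which crossings are events, and $pB_n$ records how far the phase has wandered. Formula (4) is the variance per cycle of that sum. When half of the crossings are events, the first term contributes at least $\frac14$. The second contributes $O(w^2)$ and their covariance $O(w)$, uniformly in the noise strength. This is why narrow event intervals are unruly.

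Like the analytical results of K24 for oscillators, ours concern the linearized map (1). We have not estimated the error made in replacing a nonlinear oscillator by that map, an approximation that K24 tests by simulation.

## References

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48, 600–607.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1–13.

Drach, D., Berg, T., Ordentlich, O. and Shayevitz, O. (2026). Maximal correlation under cardinality constraints. arXiv:2608.16397.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188, 739–741.

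Hitczenko, P. and Medvedev, G. S. (2013). The Poincaré map of randomly perturbed periodic motion. *J. Nonlinear Sci.* 23, 835–861.

Janson, S. (2023). On a central limit theorem in renewal theory. arXiv:2305.13229.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20, 389–412.

Karamchandani, A. J. (2024). Events in noise-driven oscillators: Markov renewal processes and the "unruly" breakdown of phase-reduction theory. arXiv:2411.05792.

Karamchandani, A. J., Graham, J. N. and Riecke, H. (2018). Pulse-coupled mixed-mode oscillators: cluster states and extreme noise sensitivity. *Chaos* 28, 043115.

Kindler, G., Kirshner, N. and O'Donnell, R. (2018). Gaussian noise sensitivity and Fourier tails. *Israel J. Math.* 225, 71–109.

Schwalger, T. and Lindner, B. (2013). Patterns of interval correlations in neural oscillators with adaptation. arXiv:1303.1018.

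Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. *Philos. Trans. Roy. Soc. London A* 192, 101–167.

Smith, W. L. (1955). Regenerative stochastic processes. *Proc. Roy. Soc. London A* 232, 6–31.

Wilson, D. and Moehlis, J. (2016). Isostable reduction of periodic orbits. *Phys. Rev. E* 94, 052213.

# Supplementary Information

## S1 From Crossings to Elapsed Time: Proof of Lemma 1

Constants here may depend on the model, including $D$, but not on $t$, $j$ or $k$. We use two facts from Section 3.1. By (5), $T_k$ is Gaussian with mean $k$ and variance $O(k)$. By (6) and stationarity of the increments,

$$
\mathbb E(A_k-A_j)^2=O(|k-j|). \tag{S1}
$$

For large $t$, put $n=\lfloor t\rfloor$, $h=t^{3/5}$, $\ell=\lceil t^{2/5}\rceil$ and $\Delta=N_t-pt-A_n$. Let $\Omega_t$ be the event that $|K-t|\le h$ and that $|T_{k+1}-T_k|\le\log t$ for all $k\le2t$.

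*On $\Omega_t$.* Round $K$ down to a multiple $J$ of $\ell$. Then $|C_K-C_J|\le\ell$. Both $T_K$ and $T_{K+1}$ lie within $\ell\log t$ of $T_J$, and by (3) so does $t$. Hence

$$
|\Delta|\le|A_J-A_n|+\ell(1+\log t).
$$

The index $J$ has $O(h/\ell)$ possible values, all within $O(h)$ of $n$. Bound $(A_J-A_n)^2$ by the sum of $(A_j-A_n)^2$ over these values $j$. Then (S1) gives

$$
\mathbb E[\Delta^2;\Omega_t]=O\big(h^2/\ell+\ell^2\log^2t\big)=O\big(t^{4/5}\log^2t\big).
$$

*Off $\Omega_t$.* The event $K=k$ requires both $T_k\le t$ and $T_{k+1}>t$. Apply the Gaussian tail bound to the first condition if $k>t+h$, and to the second if $k<t-h$. For some $a>0$ this gives

$$
\mathbb P(K=k)\le\exp\Big(-a\,\frac{(k-t)^2}{k+t}\Big)\qquad\text{whenever }|k-t|>h .
$$

The right side is at most $e^{-at^{1/5}/3}$ for $k\le2t$, and at most $e^{-ak/6}$ for $k>2t$. In particular $\mathbb EK^4=O(t^4)$.

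The return times have a fixed Gaussian law, so each exceeds $\log t$ in modulus with probability $O(t^{-5})$. A union bound now gives $\mathbb P(\Omega_t^c)=O(t^{-4})$. Since $|\Delta|\le K+2t+|T_n|$, we also have $\mathbb E\Delta^4=O(t^4)$. By the Cauchy–Schwarz inequality, $\mathbb E[\Delta^2;\Omega_t^c]=O(1)$.

The two estimates together give $\mathbb E\Delta^2=o(t)$. ∎

## S2 Bounds on the Markov-only Component: Proof of Lemma 2

### S2.1 The Lower Bound

Let $U,U',U''$ be independent copies of $X$. The pair $(X,X')$ has the same law as

$$
\big(\sqrt\rho\,U+\sqrt{1-\rho}\,U',\ \ \sqrt\rho\,U+\sqrt{1-\rho}\,U''\big).
$$

Given $U$, the two coordinates are independent and lie in $E$ with the same probability $q(U)$. Hence

$$
\mathbb P(X\in E,\,X'\in E)-p^2=\operatorname{var}q(U)\ge0 .
$$

If $\rho>0$, then $q$ is positive and tends to $0$ at infinity, so the variance is positive.

### S2.2 The Upper Bound

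Write $(U,U')=(R\cos u,R\sin u)$. The angle $u$ is uniform on the circle and independent of $R$. Put $X_\theta=R\cos(u-\theta)=U\cos\theta+U'\sin\theta$. Then $(X_0,X_\theta)$ is a Gaussian pair with correlation $\cos\theta$. Define

$$
F(\theta)=\mathbb P(X_0\in E,\ X_\theta\in E),\qquad 0\le\theta\le\pi/2,
$$

so that $F(0)=p$ and $F(\pi/2)=p^2$.

Fix $R$. Since $E$ is an interval containing $0$, the set $\mathcal A=\{u:R\cos u\in E\}$ consists, up to endpoints, of two arcs $(\alpha,\beta)$ and $(-\beta,-\alpha)$, where $0\le\alpha\le\pi/2\le\beta\le\pi$. The gaps between them have lengths $2\alpha$ and $2(\pi-\beta)$. For $0\le\theta\le\pi/2$,

$$
|\mathcal A\cap(\mathcal A+\theta)|
=2(\beta-\alpha-\theta)^++(\theta-2\alpha)^++\big(\theta-2(\pi-\beta)\big)^+. \tag{S2}
$$

The first term is the overlap of each arc with its own rotation. For the second, the rotated lower arc $(\theta-\beta,\theta-\alpha)$ meets $(\alpha,\beta)$ in the possibly empty interval $(\alpha,\theta-\alpha)$, because $\theta\le\beta$. For the third, the rotated upper arc $(\alpha+\theta,\beta+\theta)$ meets $(2\pi-\beta,2\pi-\alpha)$ in the possibly empty interval $(2\pi-\beta,\beta+\theta)$, because $\alpha+\theta\le\pi$.

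Every term of (S2) is convex in $\theta$. Dividing by $2\pi$ and averaging over $R$ shows that $F$ is convex, so it lies below its chord:

$$
F(\theta)\le p^2+\Big(1-\frac{2\theta}{\pi}\Big)p(1-p).
$$

At $\theta=\arccos\rho$, the factor $1-2\theta/\pi$ equals $\frac2\pi\arcsin\rho$. By strict convexity of the arcsine on $[0,1]$, this is at most $\rho$, with strict inequality for $0<\rho<1$. ∎
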